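# The Price of Stopping Info-Clustering at a Desired Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical clustering of random variables can be cut so that no block has more than $s$ variables. The loss of the cut is measured by the total correlation among its blocks, and is compared with the least loss of any partition under the same size limit. Agglomerative info-clustering is shown to be within a factor $2s-1$ at every size $s$. Linear growth is unavoidable: no hierarchical method, even with unlimited computation, has a factor $o(s)$ for all sources. The best factor that holds at all sizes for all sources of $n$ variables is $\Theta(n^{1/4})$, and the best factor is determined up to constants for every range of sizes. The lower bounds hold for binary sources, and for hypergraph partitioning under the connectivity metric. The matching upper bounds for ranges of sizes are existence results that use only submodularity.

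## I. Introduction

We study the agglomerative info-clustering of Chan, Al-Bashabsheh and Zhou [1]. Info-clustering [2] groups random variables (RVs) by their multivariate mutual information (MMI) [3], and its solution is the principal sequence of partitions (PSP) [4] of the entropy function. The algorithm of [1] builds this solution from small clusters upwards. One reason given for this order is that a user may need only clusters of a certain size.

The running time has since been improved [5]. The quality of the PSP has also been analyzed when the *number* of blocks is prescribed [6], [7]. To our knowledge, its quality under a limit on the *size* of the blocks has not been studied. Two questions arise:

1. How much dependence is lost by cutting the info-clustering hierarchy at size $s$, compared with the best partition into blocks of size at most $s$?
2. How much better could any other hierarchy be?

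We measure the loss by the total correlation among the blocks, which is the quantity that defines the MMI. The worst-case factor in the first question is exactly $2s-1$. For the second, we construct sources on which good partitions at two different sizes cannot be nested. It follows that every guarantee depending only on $s$ must grow linearly. We then show that the construction is extremal up to constants. For sources of $n$ RVs, the best factor that a hierarchy can attain at all sizes between $s_0$ and $s_1$ is
$$\Theta\Big(\min\big\{(s_1/s_0)^{1/2},\ s_1^{1/3},\ (n/s_0)^{1/3},\ n^{1/4}\big\}\Big).$$

The cost of requiring nested solutions is called the price of hierarchy. It is a constant for the usual metric objectives with a prescribed number of clusters [8], [9], and is known exactly for radius and diameter [10]. Recursive partitioning of graphs [11] and hypergraphs [12] can be far from optimal when a prescribed number of nearly equal parts is required. Here the number of blocks is free, and graphs then have price at most 4 (Section IV-C). Our polynomial gap comes from information shared by many RVs at once, and it persists when the size limits are relaxed by a constant factor.

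The upper bounds use the geometric thresholds of [8], [9]. The nesting property assumed in [9] fails for our loss. We replace it with a weaker inequality, proved by a random assignment argument of the kind used for submodular maximization in [13], [14].

## II. Motivation

Consider the running example of [1], in which $X_a,X_b,X_c,X_d$ are independent uniform bits and
$$Z_1=Z_2=(X_a,X_d),\quad Z_3=X_a,\quad Z_4=Z_5=X_b,\quad Z_6=X_c .$$
Its proper clusters are $\{1,2\}$, $\{1,2,3\}$ and $\{4,5\}$. If at most two RVs may be modeled jointly, the hierarchy offers the blocks $\{1,2\},\{3\},\{4,5\},\{6\}$. Describing these separately takes five bits, whereas the joint entropy is four. The loss of one bit is optimal for this size, and the hierarchy is optimal at the other sizes too.

Now let all six RVs be copies of one bit. A partition into $k$ blocks loses $k-1$ bits. The only cluster is the whole set, so at size three info-clustering returns the singletons and loses five bits. Two triples lose only one. No hierarchy is optimal at every size here, because three pairs cannot refine two triples.

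To see why the conflict can be large, arrange $pq$ copies of a bit in $p$ rows and $q$ columns. The rows lose $p-1$ bits and the columns lose $q-1$, but their common refinement loses $pq-1$. Thus losses can multiply. In this example a hierarchy can escape, either by regrouping the elements of each row or by not using the rows at all. The construction in Section V makes the first option useless and the second expensive.

## III. Problem formulation

Let $Z_V=(Z_i\mid i\in V)$ be a source of $n=|V|>1$ RVs with finite alphabets, and write $h(B):=H(Z_B)$. The *loss* of a partition $\mathcal P$ of a set $B\subseteq V$ is
$$D(\mathcal P):=\sum_{C\in\mathcal P}h(C)-h(B).$$
It is the divergence between the distribution of $Z_B$ and the product of the distributions of the blocks. For $|B|>1$, the MMI is
$$I(Z_B):=\min_{\mathcal P}\frac{D(\mathcal P)}{|\mathcal P|-1},\tag{3.1}$$
where $\mathcal P$ ranges over the partitions of $B$ into at least two blocks. A *cluster* is a set that, for some $\gamma\in\mathbb R$, is maximal among the sets $B$ with $|B|>1$ and $I(Z_B)>\gamma$. The algorithm of [1] computes all the clusters.

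**Proposition 3.1** ([2], [3, Theorems 5.2 and 5.3]; see [1, Section III]). *The clusters and the singletons form a tree under inclusion, with root $V$. The children of a cluster $C$ form a partition that attains the minimum (3.1) for $I(Z_C)$.*

A partition is *$s$-bounded* if its blocks have size at most $s$. For every integer $s\ge1$, let
$$D^*_s:=\min\{D(\mathcal P)\mid \mathcal P\text{ is an $s$-bounded partition of }V\}.$$
This is non-increasing in $s$ and vanishes for $s\geq n$.

Write $\mathcal P\preceq\mathcal Q$ if $\mathcal P$ refines $\mathcal Q$. A *hierarchy* is a sequence $\mathcal H_1\preceq\mathcal H_2\preceq\cdots$ of partitions of $V$ in which $\mathcal H_s$ is $s$-bounded. It has *factor $\rho$ at size $s$* if $D(\mathcal H_s)\le\rho D^*_s$. A function $\rho(s)$ is *achievable* if every source has a hierarchy with factor $\rho(s)$ at every size $s$. No computational restriction is imposed.

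Every clustering tree gives a hierarchy, whose level $s$ consists of the maximal nodes of size at most $s$. In other words, merging is stopped separately on each branch. Any other $s$-bounded partition into nodes of the tree refines this one and loses at least as much, so our lower bounds apply to every stopping rule. We write $\mathcal A_s$ for level $s$ of the tree in Proposition 3.1.

## IV. Preliminaries

### A. Properties of the loss

Let $\mathcal P|_B$ consist of the non-empty intersections of $B$ with the blocks of $\mathcal P$. Let $\mathcal P\wedge\mathcal Q$ be the coarsest common refinement of $\mathcal P$ and $\mathcal Q$.

If $\mathcal P=\{C_1,\dots,C_k\}$, then $D(\mathcal P)=\sum_i I(Z_{C_i};Z_{C_1\cup\dots\cup C_{i-1}})$. By the submodularity of $h$, each term is non-negative and monotone in both sets. Hence
$$0\le D(\mathcal P|_B)\le D(\mathcal P).\tag{4.1}$$
The definition also gives the chain rule
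$$D(\mathcal R)=D(\mathcal Q)+\sum_{C\in\mathcal Q}D(\mathcal R|_C)\qquad\text{for }\mathcal R\preceq\mathcal Q,\tag{4.2}$$
so merging blocks never increases the loss. Together these imply
$$D(\mathcal P\wedge\mathcal Q)\le D(\mathcal P)+|\mathcal P|\,D(\mathcal Q).\tag{4.3}$$

We also use a *packing bound*. If every two blocks of a partition of $C$ have total size greater than $s$, then averaging over pairs shows that there are at most $\max\{1,2|C|/s\}$ blocks. Fix an $s$-bounded partition $\mathcal O_s$ of loss $D_s^*$ with as few blocks as possible. The packing bound gives $|\mathcal O_s|\le\max\{1,2n/s\}$.

### B. Hypergraphical and binary sources

A hypergraph on $V$ with edge weights $w_e\ge0$ defines a *hypergraphical source*. Take independent RVs $X_e$ of entropy $w_e$, and let $Z_i=(X_e\mid i\in e)$. Then
$$h(B)=\sum_{e:\,e\cap B\ne\emptyset}w_e,\qquad D(\mathcal P)=\sum_e w_e(\lambda_e-1),$$
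where $\lambda_e$ is the number of blocks that meet $e$. The latter is the connectivity metric of hypergraph partitioning [12].

Single bits can imitate such a source. For small $\epsilon>0$, let a random set $E$ equal $e$ with probability $\epsilon w_e$, and be empty otherwise. Let $Z_i'$ be the indicator of $i\in E$. The non-zero values of $Z'_B$ have probabilities proportional to $\epsilon$, with total $\epsilon h(B)$. Therefore
$$\lim_{\epsilon\to0}\frac{H(Z'_B)}{\epsilon\log(1/\epsilon)}=h(B)\qquad\text{for all }B\subseteq V.\tag{4.4}$$

### C. Geometric thresholds

The following selection of sizes is in the style of [8], [9]. Let $F\ge0$ be a function on $\{L,\dots,S\}$ and let $\lambda>1$. Put $a_0:=S$. While $a_{j-1}>L$, put
$$\theta_j:=\lambda\min_{L\le s<a_{j-1}}F(s),\qquad a_j:=\min\{s\ge L\mid F(s)\le\theta_j\}.$$
The *anchors* $a_j$ decrease strictly to $L$, and
$$F(a_j)\le\theta_j\le\lambda F(s)\ \text{ for }L\le s<a_{j-1},\qquad \theta_{j-1}\le\theta_j/\lambda\ \text{ for }j\geq 2.\tag{4.5}$$
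The last inequality holds because $F(s)>\theta_{j-1}$ for $L\le s<a_{j-1}$.

For example, if all edges of a hypergraphical source have size two, then $D(\mathcal P\wedge\mathcal Q)\le D(\mathcal P)+D(\mathcal Q)$. Take anchors on $\{1,\dots,n\}$ with $F(s)=D_s^*$ and $\lambda=2$. For $a_j\le s<a_{j-1}$, the level $\mathcal H_s=\mathcal O_{a_1}\wedge\dots\wedge\mathcal O_{a_j}$ loses at most $2\theta_j\le4D^*_s$.

## V. Main results

We first determine the performance of info-clustering.

**Theorem 5.1.** *For every source and every $s\ge1$,*
$$D(\mathcal A_s)\le(2s-1)D^*_s.$$
*Equality holds, with $D_s^*=1$, for $2s$ copies of a uniform bit.*

*Proof:* See Appendix A.

The next result is the main construction. It allows both size limits to be exceeded by a factor $\beta$.

**Theorem 5.2.** *Let $\beta\ge1$, and let $q\ge p\ge16\beta$ and $m\ge1$, with $p,q,m$ integers. Put $s=pm$ and $S=qm$. There is a source of $pqm$ RVs with the following property. If $\mathcal P\preceq\mathcal Q$, where $\mathcal P$ is $\beta s$-bounded and $\mathcal Q$ is $\beta S$-bounded, then*
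$$D(\mathcal P)>\frac{p}{16\beta}\,D^*_s\qquad\text{or}\qquad D(\mathcal Q)>\frac{q}{4p^2}\,D^*_S .$$
*The source can be chosen to be hypergraphical, or to consist of binary RVs.*

*Proof:* See Appendix A.

The source has $p$ rows and $q$ columns. Pairwise edges within the rows make it expensive to avoid the rows at the larger size. Each remaining edge is a union of columns, typically about a fraction $1/p$ of them. A small block inside a row meets these edges at a nearly additive rate, so regrouping within rows saves little.

**Example 5.1.** Take $q=p^3$ and $m=\beta=1$, so that $n=p^4$. In the hypergraphical source, the rows lose less than $p^2$ and the columns lose less than $2p^3$. The proof shows that every hierarchy loses at least $p^3/4$ at size $p^3$, or at least $p^4/8-p$ at size $p$. Both benchmarks are perfectly balanced. So, with $k=p^3$, a balanced $k^{1/3}$-way partition and a balanced $k$-way partition of this hypergraph cannot be nested while both are within a factor $k^{1/3}/16$ of optimal.

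**Corollary 5.1.** *Every achievable function $\rho$ satisfies $\liminf_{s\to\infty}\rho(s)/s>0$.*

*Proof:* This is clear if $\rho(p)>p/16$ for all $p\ge16$. Otherwise fix $p\ge16$ with $\rho(p)\le p/16$. Theorem 5.2 with $m=\beta=1$ gives $\rho(q)>q/(4p^2)$ for all $q\ge p$. ∎

Hence info-clustering has the optimal order of growth among all hierarchical methods. The slope can be made small only at the expense of the small sizes, and the rate of exchange is as follows.

**Theorem 5.3.** *For every integer $r\ge1$, the function $2048\,(r+s/r^2)$ is achievable. Conversely, if $A+Bs$ is achievable with $A\ge1$ and $B\ge0$, then $A^2B\ge1/66^2$.*

*Proof:* See Appendix A.

For integers $1\le s_0\le s_1<n$, let $\pi(n,s_0,s_1)$ be the infimum of the numbers $\rho$ such that every source of $n$ RVs has a hierarchy with factor $\rho$ at all sizes from $s_0$ to $s_1$.

**Theorem 5.4.** *Let $R=\min\{(s_1/s_0)^{1/2},\,s_1^{1/3},\,(n/s_0)^{1/3},\,n^{1/4}\}$. Then*
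$$R/64\le\pi(n,s_0,s_1)\le2^{15}R.$$
*In particular, $\pi(n,1,n-1)=\Theta(n^{1/4})$.*

*Proof:* See Appendix A.

The upper bounds in Theorems 5.3 and 5.4 hold for every submodular $h$ with $h(\emptyset)=0$. They rest on the following inequality. Compared with (4.3), it charges only for the number of pieces into which a block is split, however those pieces are assembled.

**Lemma 5.1.** *Let $\mathcal P\wedge\mathcal Q\preceq\mathcal R\preceq\mathcal Q$, and suppose that each block of $\mathcal Q$ contains at most $t$ blocks of $\mathcal R$. Then*
$$D(\mathcal R)\le4t\,D(\mathcal Q)+2D(\mathcal P).$$

*Proof:* See Appendix A.

The hierarchies in Theorems 5.3 and 5.4 are built from the optimal partitions $\mathcal O_s$. A routine adaptation of the planted instances of Svitkina and Fleischer [15] shows that the factor $O(n^{1/4})$ cannot be attained with polynomially many entropy evaluations.

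**Proposition 5.1.** *Fix $c\ge1$ and $0<\epsilon<1/2$, and put $d=\lceil(c+1)/(2\epsilon)\rceil$. Let $s\le n^{1/2-\epsilon}$ divide $n$. Suppose that a randomized algorithm accesses the source only through at most $n^c$ values of $h$, and returns an $s$-bounded partition. Then, for some source, its loss is at least $(s/d)D^*_s$ with probability at least $1-2/\sqrt n$.*

*Proof:* See Appendix A.

## VI. Conclusion

When it is cut at size $s$, the hierarchy of [1] loses at most $2s-1$ times the least possible total correlation among blocks. No hierarchy has a sublinear guarantee in $s$ for all sources. If the guarantee may depend on $n$, the best uniform factor is $\Theta(n^{1/4})$, although polynomially many entropy evaluations do not suffice to attain it. We have not optimized the constants in Theorems 5.2–5.4. The best factor attainable with polynomially many evaluations for sizes above $\sqrt n$ is left open.

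## Appendix A. Proofs of main results

**Proof of Theorem 5.1.** Assume $s<n$, since otherwise $\mathcal A_s=\{V\}$. List the clusters of size greater than $s$ as $C_1,\dots,C_M$, so that the values $\mu_i:=I(Z_{C_i})$ are non-increasing. Let $C_i$ have $k_i$ children. The partition $\mathcal A_s$ is obtained from $\{V\}$ by splitting exactly these clusters into their children. By (4.2) and Proposition 3.1,
$$D(\mathcal A_s)=\sum_{i=1}^M(k_i-1)\mu_i.\tag{A.1}$$

Put $\mathcal Q_0:=\mathcal O_s$. Obtain $\mathcal Q_i$ from $\mathcal Q_{i-1}$ by merging all the blocks that meet $C_i$, and let their number be $m_i+1$. By (4.2), (4.1) and (3.1),
$$D(\mathcal Q_{i-1})-D(\mathcal Q_i)\ge D(\mathcal Q_{i-1}|_{C_i})\ge m_i\mu_i .$$
Summing gives
$$D^*_s\ge\sum_{i=1}^M m_i\mu_i.\tag{A.2}$$

Fix $j\le M$. Each of $C_1,\dots,C_j$ lies in a block of $\mathcal Q_j$. A block $B$ that contains one of them has size greater than $s$, so it is a union of $t_B\ge2$ blocks of $\mathcal Q_0$. In a rooted tree, the sum over internal nodes of the number of children minus one equals the number of leaves minus one. Applying this to the maximal clusters inside $B$ gives
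$$\sum_{i\le j:\ C_i\subseteq B}(k_i-1)\le|B|-1\le t_Bs-1\le(2s-1)(t_B-1).$$
The last step is $(t_B-2)(s-1)\ge0$. The numbers $t_B-1$ sum to $|\mathcal Q_0|-|\mathcal Q_j|=\sum_{i\le j}m_i$. Thus
$$\sum_{i\le j}(k_i-1)\le(2s-1)\sum_{i\le j}m_i .$$
Multiply by $\mu_j-\mu_{j+1}\ge0$, where $\mu_{M+1}:=0$, and sum over $j$. With (A.1) and (A.2), this proves the bound.

For $2s$ copies of a bit, $D(\mathcal P)=|\mathcal P|-1$ and the only cluster is $V$. So $D(\mathcal A_s)=2s-1$ and $D_s^*=1$. ∎

**Proof of Theorem 5.2.** Let $V=[p]\times[q]\times[m]$, where $[k]=\{1,\dots,k\}$. The first coordinate divides $V$ into $p$ rows of size $S$. The second divides it into $q$ columns of size $s$. There are two kinds of edges.

- Every pair of elements in the same row is an edge of weight $2q/(pS^2)$. These edges have total weight less than $q$.
- For every non-empty $J\subseteq[q]$, the union of the columns in $J$ is an edge of weight $p\cdot p^{-|J|}(1-1/p)^{q-|J|}$.

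A set that meets $k$ columns meets edges of the second kind of total weight
$$\phi(k)=p\big(1-(1-1/p)^k\big).$$
The function $\phi$ is increasing, with $\phi(1)=1$ and $\phi(k)<p$. For $k\le p$ we have $\phi(k)\ge k-k^2/(2p)\geq k/2$. Hence $\phi(k)\ge\min\{k,p\}/2$ for all $k$. The partitions into rows and into columns give
$$D^*_S\le(p-1)\phi(q)<p^2,\qquad D^*_s<2q-\phi(q).\tag{A.3}$$

Call an element *good* if its block in $\mathcal Q$ contains more than half of its row, and *bad* otherwise.

Suppose that at least half of the $pS$ elements are bad. Each of them is separated from at least $S/2$ elements of its row. So $\mathcal Q$ cuts at least $pS^2/8$ edges of the first kind, and by (A.3),
$$D(\mathcal Q)\ge\frac q4>\frac q{4p^2}D_S^*.$$

Suppose instead that at least half of the elements are good. A block of $\mathcal Q$ has good elements in fewer than $2\beta$ rows. The same holds for each $B\in\mathcal P$, because $\mathcal P\preceq\mathcal Q$. Hence $B$ has at most $2\beta m$ good elements in any column.

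If $B$ has $g_B$ good elements, it therefore meets at least $g_B/(2\beta m)$ columns. Since $g_B/(2\beta m)\le p/2$, it meets edges of the second kind of total weight at least $g_B/(4\beta m)$. Put $\alpha:=p/(16\beta)\ge1$. Counting only edges of the second kind and using (A.3),
$$D(\mathcal P)\ge\frac{pqm/2}{4\beta m}-\phi(q)=2\alpha q-\phi(q)\ge\alpha\big(2q-\phi(q)\big)>\alpha D_s^* .$$

This proves the hypergraphical case. There are finitely many pairs $(\mathcal P,\mathcal Q)$ and the inequalities are strict. By (4.4), they also hold for the binary source $Z'_V$ when $\epsilon$ is small enough. ∎

**Proof of Lemma 5.1.** We may round $t$ down to an integer. Given a partition $\mathcal F$ of any set, color its blocks independently and uniformly with $2t$ colors, and merge the blocks of each color. Call the result $\tilde{\mathcal F}$. We need two facts.

(a) *If $\mathcal F\preceq\mathcal G$, then $\mathbb E D(\tilde{\mathcal F})\ge\mathbb E D(\tilde{\mathcal G})$.* It suffices to consider splitting one block into $G_1$ and $G_2$. Fix a color, and condition on the union $Y$ of the other blocks of that color. Put $\delta=1/(2t)$. Coloring $G_1$ and $G_2$ separately changes the expected entropy of this color class by
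$$\delta(1-\delta)\big[h(Y\cup G_1)+h(Y\cup G_2)-h(Y\cup G_1\cup G_2)-h(Y)\big]\ge0 .$$

(b) *If $|\mathcal G|\le t$, then $\mathbb E D(\tilde{\mathcal G})\ge D(\mathcal G)/2$.* List the blocks as $G_1,G_2,\dots$, and let $W_i$ be the union of the earlier blocks with the color of $G_i$. Then
$$D(\tilde{\mathcal G})=\sum_i\big[H(Z_{G_i}\mid Z_{W_i})-H(Z_{G_i}\mid Z_{G_1\cup\dots\cup G_{i-1}})\big].$$
Each term is non-negative. With probability at least $1-(i-1)/(2t)\ge1/2$, the set $W_i$ is empty, and the $i$th term equals $I(Z_{G_i};Z_{G_1\cup\dots\cup G_{i-1}})$. These mutual informations sum to $D(\mathcal G)$.

For $C\in\mathcal Q$, the restriction $\tilde{\mathcal P}|_C$ is distributed as the random coarsening of $\mathcal P|_C$, and $\mathcal P|_C\preceq\mathcal R|_C$. So (a) and (b) give $D(\mathcal R|_C)\le2\,\mathbb E D(\tilde{\mathcal P}|_C)$. Summing over $C$ and using (4.2),
$$D(\mathcal R)\le2\,\mathbb E D(\tilde{\mathcal P}\wedge\mathcal Q).$$
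Since $\tilde{\mathcal P}$ coarsens $\mathcal P$ and has at most $2t$ blocks, (4.3) bounds the right side by $2D(\mathcal P)+4tD(\mathcal Q)$. ∎

The upper bounds use four more lemmas. The first describes one step of the construction, which we call *splitting $\mathcal Q$ along $\mathcal P$*.

**Lemma A.1.** *Let $a\le S$, let $\mathcal Q$ be $S$-bounded, and let $\mathcal P$ be $a$-bounded. There are partitions*
$$\mathcal P\wedge\mathcal Q\preceq\mathcal R_a\preceq\mathcal R_{a+1}\preceq\dots\preceq\mathcal R_S=\mathcal Q$$
*such that $\mathcal R_s$ is $s$-bounded and*
$$D(\mathcal R_s)\le8(S/s)D(\mathcal Q)+2D(\mathcal P).\tag{A.4}$$
*Moreover, inside any union $B$ of blocks of $\mathcal Q$, the partition $\mathcal R_s$ has at most $2|B|/s$ more blocks than $\mathcal Q$.*

*Proof:* Start from $\mathcal P\wedge\mathcal Q$ and take $s=a,\dots,S$ in turn. While two pieces of the same block of $\mathcal Q$ have total size at most $s$, merge them. Call the result $\mathcal R_s$. Clearly $\mathcal R_S=\mathcal Q$. By the packing bound, each $C\in\mathcal Q$ has at most $\max\{1,2|C|/s\}$ pieces in $\mathcal R_s$. This gives the last assertion, and Lemma 5.1 with $t=2S/s$ gives (A.4). ∎

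The next lemma gives a hierarchy that is good near one preferred size.

**Lemma A.2.** *For every real $T\ge1$, there is a hierarchy with factor $64\max\{s/T,T/s\}$ at every size $s$.*

*Proof:* Take anchors on $\{1,\dots,n\}$ with $F(s)=\max\{1,s/T\}D^*_s$ and $\lambda=16$. Put $\theta_0:=0$, and $\mathcal H_s:=\{V\}$ for $s\ge n$. Define the levels $a_j\le s<a_{j-1}$ by splitting $\mathcal H_{a_{j-1}}$ along $\mathcal O_{a_j}$.

We show by induction that $D(\mathcal H_{a_j})\le4(T/a_j)\theta_j$. This holds for $j=0$. If it holds for $j-1$, then (A.4) and (4.5) give, for $a_j\le s<a_{j-1}$,
$$D(\mathcal H_s)\le2(T/s)\theta_j+2\min\{1,T/a_j\}\theta_j .$$
The case $s=a_j$ completes the induction. For every $s$ in this range, the right side is at most $4\max\{1,T/s\}\theta_j$, and $\theta_j\le16\max\{1,s/T\}D_s^*$. ∎

The small sizes can be filled in afterwards.

**Lemma A.3.** *Suppose that a hierarchy has factor $\kappa$ at size $L$, where $\kappa\ge L$. Its levels below $L$ can be redefined to have factor $32\kappa$.*

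*Proof:* Take anchors on $\{1,\dots,L\}$ with $F(s)=D^*_s$ and $\lambda=4$. Put $\theta_0:=D^*_L$, so that $\theta_0\le\theta_1/4$. Let $\mathcal H_s:=\mathcal H_{a_{j-1}}\wedge\mathcal O_{a_j}$ for $a_j\le s<a_{j-1}$. A block of $\mathcal O_{a_j}$ has at most $\kappa$ elements, so Lemma 5.1 with $\mathcal Q=\mathcal O_{a_j}$ gives
$$D(\mathcal H_s)\le4\kappa\theta_j+2D(\mathcal H_{a_{j-1}}).$$
By induction and (4.5), $D(\mathcal H_s)\le8\kappa\theta_j\le32\kappa D^*_s$. ∎

Lemma A.2 gives factor $O(r)$ on a range of sizes whose ends differ by a ratio $r^2$. Near $n$, the ratio can be extended to $r^3$. The proof joins two constructions at the size that minimizes $\sqrt s\,D^*_s$.

**Lemma A.4.** *Let $L$ and $r$ be positive integers with $Lr^3\ge n$. There is a hierarchy with factor $452r$ at every size $s\ge L$.*

*Proof:* Put $U:=Lr^2$. Let $z$ minimize $\sqrt s\,D_s^*$ over $L\le s\le U$, and put $X:=D_z^*$. Then
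$$X\sqrt{z/s}\le D^*_s\qquad\text{for }L\le s\le U.\tag{A.5}$$
We first construct the levels $s\ge z$, with factor $64r$ and with the additional property
$$(z/s)\,D(\mathcal H_z)\le7rD_s^*\qquad\text{for }L\le s\le z.\tag{A.6}$$
If $X=0$, take $\mathcal H_s:=\mathcal O_z$ for all $s\geq z$ and go to Step 3. Assume $X>0$ in Steps 1 and 2.

*Step 1: sizes $s\ge U$.* Let $\tau_k:=X/(16r)^k$ and $b_0:=z$. For $k\ge1$, let $b_k$ be the least $s$ with $D_s^*\le\tau_k$. By (A.5), $D_U^*\ge X/r>\tau_1$, so
$$n/r\le U<b_1\le b_2\le\dots\le n .$$
Choose $K\ge3$ so large that $D^*_{b_K}=0$, and put $\mathcal H_s:=\mathcal O_{b_K}$ for $s\ge b_K$. For $k=K-1,\dots,0$, define the levels $b_k\le s\le b_{k+1}$ by splitting $\mathcal H_{b_{k+1}}$ along $\mathcal O_{b_k}$. A step with $b_k=b_{k+1}$ changes nothing.

If $b_k\le s\le b_{k+1}$ and $s\ge U$, then $b_{k+1}/s\le r$. By (A.4) and downward induction on $k$,
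$$D(\mathcal H_s)\le8r\cdot4\tau_{k+1}+2\tau_k=4\tau_k.\tag{A.7}$$
Since $D_s^*>\tau_{k+1}$ for $s<b_{k+1}$, the hierarchy has factor $64r$ at all sizes $s\ge U$.

*Step 2: sizes $z\le s\le U$.* We bound the loss in two ways. First, (A.4) and (A.7) give
$$D(\mathcal H_s)\le2X+\frac{2b_1}{rs}X.\tag{A.8}$$
Second, by the last assertion of Lemma A.1, a block of $\mathcal H_{b_3}$ contains at most $1+2n/b_2+2n/b_1\le5n/b_1$ blocks of $\mathcal H_{b_1}$. Since $\mathcal H_{b_1}\wedge\mathcal O_z\preceq\mathcal H_s$, (4.1) and (4.2) give
$$\begin{aligned}
D(\mathcal H_s)&\le D(\mathcal H_{b_1})+\sum_{C\in\mathcal H_{b_1}}D(\mathcal O_z|_C)\\
&\le X+\frac{5n}{b_1}\sum_{C\in\mathcal H_{b_3}}D(\mathcal O_z|_C)
\le X+\frac{5n}{b_1}D(\mathcal O_z\wedge\mathcal H_{b_3}).
\end{aligned}$$
We have $|\mathcal O_z|\le2n/z\le2r^3$. So (4.3) and (A.7) give $D(\mathcal O_z\wedge\mathcal H_{b_3})\le X+8r^3\tau_3\le2X$, and
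$$D(\mathcal H_s)\le X+\frac{10n}{b_1}X.\tag{A.9}$$
The smaller of the last terms in (A.8) and (A.9) is at most their geometric mean, which does not involve $b_1$. Using $n\le Lr^3$ and $r\sqrt{L/s}\ge1$,
$$D(\mathcal H_s)\le2X+X\sqrt{\frac{20n}{rs}}\le7rX\sqrt{L/s}.\tag{A.10}$$
By (A.5) and $L\le z$, this is at most $7rD^*_s$. For $L\le s\le z$, the bound (A.10) at size $z$ gives
$$\frac zs D(\mathcal H_z)\le7rX\sqrt{z/s}\,\sqrt{L/s}\le7rD^*_s,$$
which is (A.6).

*Step 3: sizes $L\le s<z$.* Let $\mathcal G$ be the hierarchy of Lemma A.2 with $T=Lr$. It has factor $64r$ at all sizes from $L$ to $U$. Take anchors on $\{L,\dots,z\}$ with $F(s)=D_s^*$ and $\lambda=2$. Define the levels $a_j\le s<a_{j-1}$ by splitting $\mathcal H_{a_{j-1}}$ along $\mathcal G_{a_j}$.

Since the levels of $\mathcal G$ are nested, induction on $j$ gives
$$\mathcal H_z\wedge\mathcal G_{a_j}\preceq\mathcal H_s\preceq\mathcal H_z .$$
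By Lemma A.1, each block of $\mathcal H_z$ contains at most
$$t:=1+\frac{2z}s+\sum_{i=1}^{j-1}\frac{2z}{a_i}$$
blocks of $\mathcal H_s$. By (4.5), both $D^*_{a_j}$ and $\sum_{i=1}^{j-1}D^*_{a_i}$ are at most $\theta_j\le2D^*_s$. Applying (A.6) to each term of $t$, with $1\le z/s$,
$$t\,D(\mathcal H_z)\le7r\Big(3D_s^*+2\sum_{i=1}^{j-1}D^*_{a_i}\Big)\le49rD_s^* .$$
A single application of Lemma 5.1 now yields
$$D(\mathcal H_s)\le4t\,D(\mathcal H_z)+2D(\mathcal G_{a_j})\le(196+256)\,rD_s^* .$$
Finally, let the levels below $L$ consist of singletons. ∎

**Proof of Theorem 5.3.** Lemma A.2 with $T=r^2$ gives factor $64\max\{r,s/r^2\}$ at all sizes $s\ge r$. Lemma A.3 with $L=r$ and $\kappa=64r$ gives factor $2048r$ at the remaining sizes.

For the converse we may assume $B<1/32$. Put $p:=\lceil32A\rceil\le33A$, so that $A+Bp\le p/16$. Theorem 5.2 with $m=\beta=1$ gives $A+Bq>q/(4p^2)$ for all $q\ge p$. Letting $q\to\infty$ gives $B\ge1/(4p^2)\ge1/(66A)^2$. ∎

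**Proof of Theorem 5.4.** Each term in the definition of $R$ has its own upper bound.

- Lemma A.2 with $T=\sqrt{s_0s_1}$ gives factor $64(s_1/s_0)^{1/2}$.
- Theorem 5.3 with $r=\lceil s_1^{1/3}\rceil$ gives factor $4096r$.
- Lemma A.4 with $L=s_0$ and $r=\lceil(n/s_0)^{1/3}\rceil$ gives factor $452r$.
- Lemma A.4 with $L=r=\lceil n^{1/4}\rceil$, followed by Lemma A.3, gives factor $32\cdot452r$.

Rounding up at most doubles a number that is at least one. Hence $\pi\le2^{15}R$.

For the lower bound, $\pi\ge1$ because $s_0<n$, so we may assume $R\ge32$. Apply Theorem 5.2 with
$$\beta=1,\qquad p=\lfloor R/2\rfloor,\qquad q=p^3,\qquad m=\lceil s_0/p\rceil .$$
Then $s_0\le s\le2\max\{s_0,p\}$. By the definition of $R$,
$$S=p^2s\le\max\{s_0R^2,R^3\}\le s_1,\qquad pqm=p^3s\le\max\{s_0R^3,R^4\}\le n .$$
Add constant RVs until there are $n$ in total, which affects no loss. Every hierarchy then fails to have factor $p/16$ at size $s$ or at size $S$, and both sizes lie between $s_0$ and $s_1$. Thus $\pi\ge p/16\ge R/64$. ∎

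**Proof of Proposition 5.1.** The claim is trivial if $s\le d$, so let $s>d$. Let $\mathcal P$ be a uniformly random partition of $V$ into blocks of size $s$, and put
$$h(B):=\min\Big\{s,\ \sum_{C\in\mathcal P}\min\{d,|B\cap C|\}\Big\}.$$
This is the rank function of a truncated direct sum of uniform matroids, which is representable over every large enough finite field. It is therefore an entropy function, up to a fixed unit.

Fix $B$, and choose $B'\subseteq B$ of size $h_0(B):=\min\{s,|B|\}$. We have $h(B)=h_0(B)$ unless some $d+1$ elements of $B'$ share a block. This has probability at most $s^{d+1}(s/n)^d\le n^{-c-1/2}$.

Fix the random choices of the algorithm and run it on $h_0$, the rank function of a uniform matroid. It evaluates at most $n^c$ sets and returns at most $n$ blocks. With probability at least $1-2/\sqrt n$, the functions $h$ and $h_0$ agree on all of these sets. The algorithm then returns the same partition for $h$, with loss $n-s$. On the other hand,
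$$D_s^*\le D(\mathcal P)=dn/s-s\le(d/s)(n-s).$$
Averaging shows that some fixed $\mathcal P$ has the required property. ∎
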